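\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{The Number of Feedback Rounds Needed for Optimal Moderate Deviations, to Within an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete memoryless channel with capacity $C>0$ whose output distributions have a finite maximum relative entropy $B$. Truong and Tan showed that variable-length feedback codes of expected length $N$ and rate $C-\rho_N$ have moderate deviations constant $B/C$. We ask how many rounds of interaction this requires when feedback arrives only between packets and each packet length is chosen adaptively, before the packet starts. If $\rho_N\to0$ and $N\rho_N\ge(\ln N)^2$, the answer is $2\log_2\big(\ln N/\ln(N\rho_N)\big)$, up to an additive absolute constant. With a bounded number of rounds fewer, the error probability exceeds $\rho_N$. Three rounds suffice when $\rho_N\sqrt N\to\infty$ and do not when $\rho_N\sqrt N\to0$. For $\rho_N=N^{-s}$ with $s$ in any of an infinite sequence of intervals, we find the constant for every number of rounds: it is $0$, $1$ or $B/C$. The factor $2$ comes from an uncertainty relation, which says that the receiver of a packet that wastes little capacity cannot accurately estimate how noisy the packet was.
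\end{abstract}

\section{Introduction}
Noiseless feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged~\cite{Shannon}. If the length of the code may be random, however, feedback changes how fast errors vanish at rates near $C$. Truong and Tan~\cite{TT} proved that the best codes of expected length $N$ and rate $C-\rho_N$ have error probability $\exp(-(B/C+o(1))N\rho_N)$, where $B$ is the largest relative entropy between two rows of the channel matrix. They assume that $\rho_N\sqrt N\to\infty$, and they remark that the square root is only a convenience, since the conclusion holds for $\rho_N=N^{-s}$ with any $s\in(0,1)$. Their codes use feedback after every symbol. They also comment that the packet-based scheme of Yamamoto and Itoh~\cite{YI} seems harder to adapt to this regime.

This paper determines how much of that interaction can be removed. We let the transmitter send a sequence of packets, each followed by noiseless feedback of all its outputs. The length and content of a packet may depend on all earlier feedback, but a packet cannot be interrupted. We find the number of packets, or \emph{rounds}, that the constant $B/C$ requires, up to an additive constant. For packet-based codes the scale $1/\sqrt N$ turns out to be a true threshold, and each halving of $1-s$ costs, in the long run, two more rounds.

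\subsection{Related Works}
Burnashev~\cite{Burnashev} found the reliability function $B(1-R/C)$ of variable-length feedback (VLF) codes. Yamamoto and Itoh~\cite{YI} attained it by alternating a data packet with a confirmation packet. Polyanskiy, Poor and Verd\'u~\cite{PPV} showed that the backoff from the $\epsilon$-capacity is only $O(\ln N)$ nats. Its exact coefficient follows from the achievability bound of Yavas and Tan~\cite{YT} and the recent converse of Yavas~\cite{Yavas}, who also extends the result of~\cite{TT} to all backoffs with $N\rho_N/\ln N\to\infty$. The phases of the codes in~\cite{TT,PPV,YT,Yavas} end at stopping times, so the feedback link has to be available after each channel use.

Sparse feedback has mostly been studied with feedback instants that are fixed in advance. Yavas, Kostina and Effros~\cite{YKE} showed that a fixed number of decoding times achieves a backoff of order $\sqrt{N\ln\cdots\ln N}$ nats. Chen, Yavas and Kostina~\cite{CYK} gave a non-asymptotic achievability bound for bursts of full feedback. Lalitha and Javidi~\cite{LJ} studied error exponents of codes whose length is almost fixed. We know of no earlier converse for adaptively chosen packet lengths at backoffs below $\sqrt N$ nats. The two smaller constants in our results are familiar. A fixed-length code without feedback has an exponent of order $N\rho_N^2$~\cite{AW}, which gives the constant $0$. Threshold decoding with retransmission achieves the constant $1$; see~\cite{Forney,PPV,HT}.

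The closest work on adaptive stage lengths is in sequential analysis. Bartroff~\cite{Bartroff06,Bartroff07} studied how to sample a drifting random walk in stages until it crosses a distant boundary. There each stage reduces the remaining distance to roughly its square root. Our schedule of data packets is borrowed from this idea. The difference is that a statistician observes the walk, whereas our receiver does not.

\subsection{Main Contributions}
The following heuristic explains the answer. Confirmation should begin within $o(N\rho_N)$ symbols of the moment at which the information density of the transmitted message reaches the logarithm of the number of messages. A packet of length $n$ misses its target by about $\sqrt n$. So we expect data packets of lengths about $N,N^{1/2},N^{1/4},\ldots$, and about $\log_2\alpha_N$ of them, where
\begin{equation}\label{eq:alpha}
\alpha_N=\frac{\ln N}{\ln(N\rho_N)}.
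\end{equation}
Only the transmitter knows by how much a packet missed, while both ends must know the length of the next one. A short control packet can announce that length, but this doubles the count. One might hope to save the control packets by designing data packets from which the receiver can read off the miss. Our two contributions show that the doubled count is correct, up to a bounded number of rounds in total.

\begin{enumerate}
\item In the direct part, we alternate data and control packets and finish with two rounds whose purpose depends on whether a clear candidate has emerged. This ending gives a three-round code with constant $B/C$ throughout the regime $\rho_N\sqrt N\to\infty$.
\item In the converse part, which is the main contribution, we prove an uncertainty relation (Lemma~\ref{lem:uncertainty}). If the output of a packet of length $n$ is within $D\ll\sqrt n$ nats of the capacity-achieving output distribution, then the receiver cannot estimate its information density to better than $\sqrt{n/(D+1)}$, up to logarithmic factors. We also give a change of measure that lowers the information density without changing the law of the output (Lemma~\ref{lem:tilt}). It shows that the constant is at most $1$ if the last feedback follows a long packet.
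\end{enumerate}

\subsection{Notational Conventions}
Information is measured in nats, $z^+=\max\{z,0\}$, and $\ii=\sqrt{-1}$. Bold letters denote words. The letter $c$ stands for a positive constant that depends only on the DMC and may change from one occurrence to the next. Constants in $O(\cdot)$ also depend only on the DMC. We use the following consequence of data processing, valid for any event $\mathcal A$:
\begin{equation}\label{eq:dpi}
\bbP'(\mathcal A)\ln\frac1{\bbP(\mathcal A)}\le D(\bbP'\|\bbP)+\ln2 .
\end{equation}

\subsection{Organization of the Paper}
Section~\ref{sec:main} defines codes with $r$ rounds and states two theorems. Section~\ref{sec:ach} constructs the codes and Section~\ref{sec:conv} proves the converse bounds. The appendices contain the proofs of four of the lemmas.

\section{Problem Definition and Main Results}\label{sec:main}
Let $P_{Y|X}$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$, and write $P_x=P_{Y|X}(\cdot|x)$.

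\begin{definition}\label{def:code}
An \emph{$(M,N,r)$-code} consists of the following.
\begin{itemize}
\item A message $W$, uniform on $\{1,\ldots,M\}$, and an independent random variable $U$ with finite range that is known at both ends.
\item For $j=1,\ldots,r$, a length $n_j\ge0$ and a packet $\bX_j\in\mathcal X^{n_j}$, with channel output $\bY_j$. The length is a function of the history $\calF_{j-1}=(U,\bY_1,\ldots,\bY_{j-1})$. The packet is a function of $W$ and $\calF_{j-1}$.
\item An estimate $\hat W$ that is a function of $\calF_r$.
\end{itemize}
The total length $\tau=n_1+\cdots+n_r$ must satisfy $\E\tau\le N$. The error probability is $\Pe=\bbP(\hat W\ne W)$.
\end{definition}

Packets may be empty, so a code can stop early, and allowing more rounds never hurts. All random variables in Definition~\ref{def:code} take finitely many values. Throughout the paper, the backoff satisfies
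\begin{equation}\label{eq:standing}
\rho_N\to0\qquad\text{and}\qquad L:=N\rho_N\ge(\ln N)^2\ \text{ for all large }N.
\end{equation}

\begin{definition}
Let $\mathsf P_r^*(N)$ be the infimum of $\Pe$ over all $(M,N,r)$-codes with $\ln M\ge N(C-\rho_N)$. The \emph{moderate deviations constant with $r$ rounds} is
\begin{equation}
E_r^*=\liminf_{N\to\infty}\frac{-\ln\mathsf P^*_r(N)}{N\rho_N}.
\end{equation}
Here $r$ may be fixed or may depend on $N$.
\end{definition}

\begin{definition}
Let $P_X^*$ be a capacity-achieving input distribution and let $Q$ be its output distribution. Put
\begin{equation}
B=\max_{x,x'}D(P_x\|P_{x'}),\quad
\iota(x,y)=\ln\frac{P_x(y)}{Q(y)},\quad
d_x=D(P_x\|Q),\quad
C_2=\max_{x,x',y}\ln\frac{P_x(y)}{P_{x'}(y)}.
\end{equation}
For words, $\iota(\bx,\by)=\sum_l\iota(x_l,y_l)$ and $d(\bx)=\sum_l d_{x_l}$.
\end{definition}

We always assume $C>0$ and $B<\infty$. After deleting output letters that never occur, all $P_x(y)$ are then positive and $|\iota|\le C_2<\infty$. We have $d_x\le C$ for every $x$ by~\cite[Theorem~4.5.1]{Gallager}. Convexity of relative entropy gives $C\le B(1-\sum_xP_X^*(x)^2)$, so $B/C>1$.

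\begin{theorem}\label{thm:general}
Assume $C>0$, $B<\infty$ and~\eqref{eq:standing}. Let $\alpha_N$ be as in~\eqref{eq:alpha} and let $r=r_N$.
\begin{enumerate}
\item[(a)] If $r_N\ge2\log_2\alpha_N+4$ for all large $N$, then $E^*_r=B/C$.
\item[(b)] If $r_N\le2\log_2\alpha_N-5$ and $N$ is large, then every $(M,N,r_N)$-code with $\ln M\ge N(C-\rho_N)$ has $\Pe>\rho_N$.
\end{enumerate}
\end{theorem}

The next theorem is more precise when the number of rounds is fixed. For $i\ge0$ define
\begin{equation}
\kappa_{2i}=2^{i+1}-1,\qquad\kappa_{2i+1}=3\cdot2^i-1,
\end{equation}
so that $(\kappa_0,\kappa_1,\ldots)=(1,2,3,5,7,11,15,\ldots)$.

\begin{theorem}\label{thm:fixed}
Assume $C>0$, $B<\infty$ and~\eqref{eq:standing}.
\begin{enumerate}
\item[(a)] We always have $E_1^*=0$ and $E_2^*\le1$. If $\rho_N\sqrt N\to\infty$, then $E_3^*=B/C$. If $\rho_N\sqrt N\to0$, then $E_2^*=0$ and $E_3^*\le1$.
\item[(b)] Let $\rho_N=N^{-s}$ with $s\in(0,1)$, and put $\alpha=1/(1-s)$. For each fixed $r\ge2$,
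\begin{align}
E_r^*&=B/C\ \text{ if }\alpha<2^{\lfloor(r-1)/2\rfloor},&
E_r^*&\ge1\ \text{ if }\alpha<2^{\lfloor r/2\rfloor},\label{eq:lower}\\
E_r^*&\le1\ \text{ if }\alpha>\kappa_{r-2},&
E_r^*&=0\ \text{ if }\alpha>\kappa_{r-1}.\label{eq:upper}
\end{align}
In particular, if $2^k-1<\alpha<2^k$ for an integer $k\ge1$, then
\begin{equation}\label{eq:exact}
E_r^*=\begin{cases}0,&r<2k,\\1,&r=2k,\\B/C,&r>2k.\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
We comment on the scope of these statements.
\begin{itemize}
\item Formula~\eqref{eq:exact} covers $s\in(0,\frac12)$, $(\frac23,\frac34)$, $(\frac67,\frac78),\ldots$, where $B/C$ needs exactly $3,5,7,\ldots$ rounds. For other $s$ we do not determine the count exactly. If $2^{k-1}\le\alpha<2^k$ and $k\ge2$, then \eqref{eq:lower} and~\eqref{eq:upper} place it between $2k-1$ and $2k+1$.
\item Every upper bound on $E_r^*$ is proved for the limit superior. So the limit exists whenever we state an equality.
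\item Common randomness is inessential for $E_r^*$. If a code has $\Pe\le\varepsilon$, then some $u$ satisfies
\[
\E[\tau|U=u]+\varepsilon^{-1}\,\bbP(\hat W\ne W|U=u)\le\E\tau+1.
\]
Fixing $U=u$ costs one channel use and a factor $N+1=e^{o(L)}$ in error probability. The codes of Section~\ref{sec:ach} have this channel use to spare.
\item With $U$ fixed, our codes are VLF codes. By~\cite[Theorem~1]{Yavas}, for each fixed $E>0$, VLF codes with $\Pe\le e^{-EL}$ satisfy $\ln M\le NC-(C/B)EL+o(L)$ under~\eqref{eq:standing}. Hence $E_r^*\le B/C$ for every $r$. This bound is the converse of~\cite{TT}, extended to our range of backoffs.
\end{itemize}
\end{remark}

\section{Achievability Proof}\label{sec:ach}
The construction rests on two lemmas. The first is standard.

\begin{lemma}\label{lem:block}
For every integer $A\ge1$ and real $a\ge1$, there is a block code with $A$ codewords, length at most $c(\ln A+a)$ and maximal error probability at most $e^{-a}$.
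\end{lemma}
\begin{IEEEproof}
For every $n$ there is a code of length $n$ with $\lceil e^{nC/2}\rceil$ words and maximal error probability at most $4e^{-nE_{\rm r}(C/2)}$, and the random coding exponent $E_{\rm r}(C/2)$ is positive~\cite[Section~5.6]{Gallager}. Take the least $n$ that meets both requirements.
\end{IEEEproof}

The second describes the data phase. Let $b=192C_2^2/C$ and
\begin{equation}
\Delta_j=(NC)^{2^{-j}}(b\ln N)^{1-2^{-j}},\qquad j\ge0 .
\end{equation}

\begin{lemma}\label{lem:data}
Let $N$ be large, $1\le k\le\sqrt{\ln N}$ and $\ln M\le\Gamma\le NC$. There is a procedure with $2k-1$ rounds, after which both ends know a score $Z(w)$ for every message $w$, with the following properties. Its expected duration is at most $\Gamma/C+c\sqrt{\Delta_{k-1}}+ck\ln N$. The deficit $V=\Gamma-Z(W)$ satisfies
\begin{equation}\label{eq:deficit}
\E|V|\le c\sqrt{\Delta_{k-1}},\qquad\bbP(V>\Delta_k)\le2N^{-2},
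\end{equation}
and
\begin{equation}\label{eq:wrong}
\E\Big[\sum_{w\ne W}e^{Z(w)}\,\Big|\,V\Big]\le M .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The procedure is given and analyzed in Appendix~\ref{app:data}.
\end{IEEEproof}

\begin{proposition}[Achievability]\label{prop:ach}
Let $k=k_N$ be an integer with $1\le k\le\sqrt{\ln N}$.
\begin{enumerate}
\item[(a)] If $N^{2^{-k}}\ln N=o(L)$, then $E^*_{2k}\ge1$.
\item[(b)] If $N^{2^{-k}}(\ln N)^{1/2-2^{-k}}=o(L)$, then $E^*_{2k+1}\ge B/C$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix $\delta\in(0,1/4)$ and let $M=\lceil e^{NC-L}\rceil$. Both codes begin with the procedure of Lemma~\ref{lem:data}. Under either hypothesis $\sqrt{\Delta_{k-1}}=o(L)$. Also $k\ln N=o(L)$ by~\eqref{eq:standing}. So the expected duration of the procedure is at most $\Gamma/C+o(L)$.

Order the messages by decreasing score, breaking ties by index. Call the first message the \emph{leader}, and let $J$ be the position of $W$. Call the outcome \emph{clear} if the leader's score is at least $\Gamma-\delta L$. By~\eqref{eq:wrong} and Markov's inequality,
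\begin{equation}\label{eq:clear}
\bbP(\text{clear},\,J>1)\le Me^{-\Gamma+\delta L},\qquad
\bbP(\text{not clear})\le\bbP(V>\delta L).
\end{equation}

{\bf Case (a): $2k$ rounds.} Take $\Gamma=\ln M+(1-\delta)L$. If the outcome is clear, the receiver outputs the leader and the last packet is empty. Otherwise $W$ is sent again by a block code of length $O(N)$ and error probability at most $e^{-L}$. Since $\Delta_k=o(L)$, this happens with probability at most $2N^{-2}$. Therefore
\[
\E\tau\le N-\delta L/C+o(L),\qquad\Pe\le e^{-(1-2\delta)L}+e^{-L}.
\]
Letting $\delta\to0$ proves (a).

{\bf Case (b): $2k+1$ rounds.} Take $\Gamma=\ln M+2\delta L$ and $t=\lfloor(1-3\delta)L/C\rfloor$. Choose $x_0,x_0'$ with $D(P_{x_0}\|P_{x_0'})=B$. Every block code below comes from Lemma~\ref{lem:block} with $a=BL/C$.

\emph{1) Encoding:}
\begin{itemize}
\item If the outcome is clear, round $2k$ is a confirmation as in~\cite{YI}. It consists of $t$ copies of $x_0$ if $J=1$, and of $x_0'$ otherwise. The leader is \emph{accepted} if the log-likelihood ratio of $P_{x_0}$ to $P_{x_0'}$ over this packet is at least $(1-\delta)tB$. If it is not accepted, round $2k+1$ sends $W$ by a block code of length $O(N)$.
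\item If the outcome is not clear, round $2k$ sends $\lceil\ln J\rceil\in\{0,\ldots,\lceil\ln M\rceil\}$ by a block code of length $O(L)$. Let $v$ be the decoded value. Round $2k+1$ sends $\min\{J,\lceil e^v\rceil\}$ by a block code with $\lceil e^v\rceil$ words and length $O(v+L)$.
\end{itemize}

\emph{2) Decoding:} The receiver outputs the leader if it is accepted. Otherwise it outputs the message, or the message at the position, decoded in round $2k+1$.

\emph{3) Moderate Deviations Analysis:} By Markov's inequality for the likelihood ratio, a wrong leader is accepted with probability at most $e^{-(1-\delta)tB}$. Hence
\begin{equation}\label{eq:pe}
\Pe\le e^{-(1-\delta)tB}+2e^{-BL/C}.
\end{equation}
By Hoeffding's inequality, a correct leader is rejected with probability at most $e^{-\delta^2t/c}$. Together with~\eqref{eq:clear}, this shows that the packet of length $O(N)$ is needed with probability at most $e^{-\delta L}+e^{-\delta^2t/c}=o(1/N)$.

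The outcome is not clear with probability at most $\E|V|/(\delta L)=o(1)$. Since $J\le1+\sum_{w\ne W}e^{Z(w)-Z(W)}$, inequality~\eqref{eq:wrong} gives $\E[J|V]\le1+e^V$. By Jensen's inequality, $\E\ln J\le\ln2+\E|V|=o(L)$. Consequently
\[
\E[v\,\mathbf 1\{\text{not clear}\}]\le\E\ln J+1+\lceil\ln M\rceil e^{-BL/C}=o(L),
\]
and this branch contributes $o(L)$ to the expected length. In total,
\[
\E\tau\le\Gamma/C+t+o(L)\le N-\delta L/C+o(L).
\]
So~\eqref{eq:pe} gives $E^*_{2k+1}\ge(1-\delta)(1-3\delta)B/C$, and we let $\delta\to0$.
\end{IEEEproof}

Together with the bound $E_r^*\le B/C$ of Remark~\ref{rem:main}, Proposition~\ref{prop:ach} yields all the direct statements. Fixed $k$ gives~\eqref{eq:lower}. Part (b) with $k=1$ gives $E_3^*=B/C$ when $\rho_N\sqrt N\to\infty$. For Theorem~\ref{thm:general}(a), take $k=\lceil\log_2\alpha_N+\frac12\rceil=O(\ln\ln N)$. Then $2k+1\le2\log_2\alpha_N+4$, and
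\[
N^{2^{-k}}\sqrt{\ln N}\le L^{1/\sqrt2}L^{1/4}=o(L).
\]

\section{Converse Proof}\label{sec:conv}
Call an $(M,N,r)$-code \emph{admissible} if $\ln M\ge NC-L$ and $\Pe\le\rho_N$. In this section $N$ exceeds a threshold that depends only on the DMC and on $\{\rho_N\}$. No constant $c$ depends on $r$. For a given code, define
\begin{equation}
I_j=\sum_{i\le j}\iota(\bX_i,\bY_i),\quad
R_j=\sum_{i>j}n_i,\quad
G=\sum_{j=1}^r\big(Cn_j-d(\bX_j)\big),\quad
D_j=D\big(P_{\bY_j|\calF_{j-1}}\,\big\|\,Q^{n_j}\big).
\end{equation}
Thus $R_j$ is the time that remains after round $j$. Every summand of $G$ is nonnegative. The quantity $D_j$ is a function of $\calF_{j-1}$.

We begin with an accounting of the backoff. It is a variable-length form of the familiar fact that the output of a good code is close to $Q^n$; see~\cite{SV}.

\begin{lemma}\label{lem:budget}
Every admissible code has $\ln M\le cN$ and satisfies
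\begin{gather}
\E G+\sum_{j=1}^r\E D_j\le L+\ln2+\Pe\ln M\le cL,\label{eq:waste}\\
\E|I_r-\ln M|\le cL,\qquad\E(I_j-\ln M)^+\le cL\quad(0\le j\le r),\label{eq:hit}\\
\bbP(I_r\le\ln M-2L)\le\Pe+e^{-2L}.\label{eq:short}
\end{gather}
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:budget}.
\end{IEEEproof}

The next two lemmas concern a single packet. In both, $W$ is an \emph{arbitrary} random variable with finite range, $\bX\in\mathcal X^n$ is a function of $W$, $n\ge2$, the word $\bY$ is the channel output, and $D=D(P_{\bY}\|Q^n)$. A word $\bx\in\mathcal X^n$ is \emph{regular} if $d(\bx)\ge nC/2$. In a code, an irregular packet of length $n$ forces $G>nC/2$.

\begin{lemma}[Uncertainty relation]\label{lem:uncertainty}
Let $S=s_0(W)+\iota(\bX,\bY)$, where $s_0$ is any real function. For every $g:\mathcal Y^n\to\mathbb R$ and $u\ge0$,
\begin{equation}\label{eq:uncertainty}
\bbP\big(\bX\text{ is regular},\ |S-g(\bY)|\le u\big)\le c\left(\frac{(u^2+\sqrt n)(D+1)(\ln n)^2}{n}\right)^{1/4}.
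\end{equation}
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:uncertainty}.
\end{IEEEproof}

\begin{remark}
We explain the idea behind Lemma~\ref{lem:uncertainty} and its limits.
\begin{itemize}
\item Resampling one output symbol from $Q$ lowers $S$ by a constant on average, so a good estimate of $S$ must drift too. But when $D$ is small, the pair of outputs before and after resampling is nearly exchangeable, and a function of the output can drift only if it also fluctuates strongly. Bounding a drift by fluctuation and entropy production is the principle behind thermodynamic uncertainty relations~\cite{BS}. Inequality~\eqref{eq:tur} below is a one-step bound of that kind.
\item The assumption $B<\infty$ is needed. On the erasure channel with uniform inputs, $D=0$ and yet $\iota(\bX,\bY)$ is a function of $\bY$.
\item We do not know whether the factor $D+1$ is needed on the term $u^2$. It is the only source of the gap between~\eqref{eq:lower} and~\eqref{eq:upper}. Without it, the proof below would replace $\kappa_j$ by $2^{\lceil j/2\rceil}$.
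\end{itemize}
\end{remark}

\begin{lemma}\label{lem:tilt}
Let $1\le h\le n$. There are random words $\tilde\bY$ and $\check\bY$ in $\mathcal Y^n$, defined jointly with $(W,\bY)$, such that
\begin{align}
D(P_{W\tilde\bY}\|P_{W\bY})&\le\frac{ch^2}n,&
\bbP\Big(\bX\text{ is regular},\ \iota(\bX,\tilde\bY)>\iota(\bX,\bY)-\frac{Ch}8\Big)&\le\frac ch,\label{eq:tilde}\\
D(P_{W\check\bY}\|P_{W\bY})&\le D+\frac{ch^2}n,&
\bbP\Big(\bX\text{ is regular},\ \iota(\bX,\check\bY)>\iota(\bX,\bY)-\frac{Ch}8\Big)&\le\frac{c(D+1)}h.\label{eq:check}
\end{align}
Moreover, $\check\bY$ has the same distribution as $\bY$.
\end{lemma}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:tilt}.
\end{IEEEproof}

We now limit how fast the remaining time can shrink. One round can take at most a square root, and two rounds can do little more.

\begin{lemma}\label{lem:recursion}
Consider an admissible code. Let $1\le K\le\ln N$, $m\ge KL$ and $\Lambda=3K^9L(\ln N)^2$. Then
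\begin{align}
\bbP(R_0\le m)&\le c\rho_N&&\text{if }m\le NC/(4C_2),\label{eq:zero}\\
\bbP(R_j\le m)&\le\bbP(R_{j-1}\le2K^2m^2)+c/K&&\text{for }1\le j\le r,\label{eq:one}\\
\bbP(R_j\le m)&\le\bbP(R_{j-2}\le\Lambda m^2)+c/K&&\text{for }2\le j\le r.\label{eq:two}
\end{align}
\end{lemma}
\begin{IEEEproof}
If $R_0=\tau\le NC/(4C_2)$, then $I_r\le NC/4\le\ln M-NC/4$. So~\eqref{eq:zero} follows from~\eqref{eq:hit} and Markov's inequality.

Let $\mathcal T=\{G+|I_r-\ln M|\le KL\}$. By Lemma~\ref{lem:budget}, $\bbP(\mathcal T^c)\le c/K$. On $\mathcal T$, every packet of length at least $K^2m^2$ is regular, because $CK^2m^2/2>KL$. On $\mathcal T\cap\{R_j\le m\}$ we also have
\begin{equation}\label{eq:near}
|I_j-\ln M|\le(1+C_2)m .
\end{equation}

\emph{One round.} Given $(W,\calF_{j-1})$, the increment $I_j-I_{j-1}$ is a sum of $n_j$ independent bounded terms. The variance of $\iota(x,\cdot)$ under $P_x$ vanishes only if $P_x=Q$. As $\mathcal X$ is finite, this variance is at least $d_x/c$. So the increment has variance at least $n_j/c$ when $\bX_j$ is regular. By the Berry--Esseen theorem, \eqref{eq:near} then has conditional probability at most $cm/\sqrt{n_j}$. Hence
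\begin{equation}\label{eq:lastlong}
\bbP(R_j\le m,\ n_j\ge K^2m^2)\le c/K .
\end{equation}
Since $R_{j-1}=R_j+n_j$, this proves~\eqref{eq:one}.

\emph{Two rounds.} Put $n_*=\Lambda m^2/3$. In view of~\eqref{eq:lastlong}, it suffices to show that the event
\[
\mathcal B=\mathcal T\cap\{R_j\le m,\ n_j<K^2m^2,\ n_{j-1}\ge n_*\}
\]
has probability at most $c/K$. By Chebyshev's inequality,
\[
\bbP\big(n_j<K^2m^2,\ |\iota(\bX_j,\bY_j)-d(\bX_j)|>K^2m\big)\le c/K^2 .
\]
On $\mathcal T$ we have $0\le Cn_j-d(\bX_j)\le m$. So on $\mathcal B$, outside the event just bounded, \eqref{eq:near} gives
\begin{equation}\label{eq:estimate}
|I_{j-1}-(\ln M-Cn_j)|\le u:=(3+C_2)K^2m .
\end{equation}
In other words, the length of packet $j$ estimates the information density after packet $j-1$.

By Markov's inequality we may discard, at a cost of $c/K$, the histories $\calF_{j-2}$ with $D_{j-1}>KL$ or $n_{j-1}>N^2$. Condition on any remaining history with $n=n_{j-1}\ge n_*$. Then $I_{j-2}$ and $\bX_{j-1}$ are functions of $W$, and $n_j$ is a function of $\bY_{j-1}$. Apply Lemma~\ref{lem:uncertainty} with $s_0=I_{j-2}$ and $g=\ln M-Cn_j$. The conditional probability that $\bX_{j-1}$ is regular and~\eqref{eq:estimate} holds is at most
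\[
c\left(\frac{K^5m^2L(\ln N)^2}{n_*}+\frac{KL(\ln N)^2}{\sqrt{n_*}}\right)^{1/4}.
\]
The first fraction equals $K^{-4}$. The second is at most $K^{-4}$, because $m\ge KL$ and $\sqrt L\ge\ln N$. Since $\bX_{j-1}$ is regular on $\mathcal B$, we obtain $\bbP(\mathcal B)\le c/K$.
\end{IEEEproof}

The last lemma turns information about the remaining time into bounds on the exponent.

\begin{lemma}\label{lem:last}
Fix $r\ge1$ and $E>0$. Suppose that, along some sequence $N\to\infty$, there are $(M,N,r)$-codes with $\ln M\ge NC-L$ and $\Pe\le e^{-EL}$.
\begin{enumerate}
\item[(a)] For every sequence $\omega=\omega_N\to\infty$, we have $\bbP(n_r>\omega L)\to0$.
\item[(b)] If $r\ge2$ and $R_{r-2}/L\to\infty$ in probability, then $E\le1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We may assume $E\le2$. By~\eqref{eq:standing}, the codes are eventually admissible and $\Pe\ln M\to0$. Let $\bbP$ be the law of $(W,\calF_r)$ and let $\mathcal A=\{I_r\le\ln M-2L\}$. By~\eqref{eq:short}, $\bbP(\mathcal A)\le2e^{-EL}$. So by~\eqref{eq:dpi}, every other law $\bbP'$ of $(W,\calF_r)$ satisfies
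\begin{equation}\label{eq:com}
\bbP'(\mathcal A)\,(EL-\ln2)\le D(\bbP'\|\bbP)+\ln2 .
\end{equation}
We construct $\bbP'$ by modifying a run of the code. Primes denote quantities in the modified run.

(a) Let $h=\omega^{1/3}L$. When $n_r>\omega L$, replace $\bY_r$ by the word $\tilde\bY_r$ of Lemma~\ref{lem:tilt}, applied conditionally on $\calF_{r-1}$. Then $D(\bbP'\|\bbP)\le ch^2/(\omega L)=o(L)$.

By~\eqref{eq:waste}, an irregular packet longer than $\omega L$ occurs with probability $o(1)$. By~\eqref{eq:hit}, $I_r\le\ln M+Ch/8-2L$ with probability $1-o(1)$. Hence~\eqref{eq:tilde} gives $\bbP'(\mathcal A)\ge\bbP(n_r>\omega L)-o(1)$. Now (a) follows from~\eqref{eq:com}.

(b) Choose $\omega\to\infty$ so slowly that $\bbP(R_{r-2}>2\omega^5L)\to1$. By (a), $\bbP(n_{r-1}>\omega^5L)\to1$. Let $h=\omega^2L$. Run $r-1$ rounds. When $n_{r-1}>\omega^5L$, replace $\bY_{r-1}$ by the word $\check\bY_{r-1}$ of Lemma~\ref{lem:tilt}, applied conditionally on $\calF_{r-2}$. Then run round $r$ over the true channel, starting from the modified history. By the chain rule, \eqref{eq:check} and~\eqref{eq:waste},
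\[
D(\bbP'\|\bbP)\le\E D_{r-1}+cL/\omega\le(1+o(1))L .
\]
Each of the following events has probability $1-o(1)$:
\begin{itemize}
\item $n_r'\le\omega L$, by (a), because $\calF'_{r-1}$ has the same law as $\calF_{r-1}$;
\item $I'_{r-1}\le I_{r-1}-Ch/8$, by~\eqref{eq:check}, because packet $r-1$ is regular and longer than $\omega^5L$ with probability $1-o(1)$, and $(\E D_{r-1}+1)/h\to0$;
\item $I_{r-1}\le\ln M+\omega L$, by~\eqref{eq:hit}.
\end{itemize}
On their intersection, $I'_r\le\ln M+(1+C_2)\omega L-C\omega^2L/8$, which is eventually below $\ln M-2L$. So $\bbP'(\mathcal A)\to1$, and~\eqref{eq:com} gives $E\le1$.
\end{IEEEproof}

\begin{proposition}[Converse]
Theorem~\ref{thm:general}(b) and the upper bounds $E_r^*\le1$ and $E_r^*=0$ in Theorem~\ref{thm:fixed} hold.
\end{proposition}
\begin{IEEEproof}
Iterating~\eqref{eq:two} shows that an admissible code satisfies
\begin{equation}\label{eq:iterate}
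\bbP(R_{2i}\le m)\le\bbP\big(R_0\le\Lambda^{2^i-1}m^{2^i}\big)+ci/K
\end{equation}
whenever $2i\le r$, $1\le K\le\ln N$ and $m\ge KL$.

\emph{Case 1: Theorem~\ref{thm:general}(b).} Suppose that an admissible code has $r\le2\log_2\alpha_N-5$ rounds. Put $i=\lceil r/2\rceil$ and add an empty round if $r$ is odd. Then $R_{2i}=0$, $4\cdot2^i\le\alpha_N$ and $i=O(\ln\ln N)$. Take $K=(\ln N)^{1/9}$ and $m=KL$. For large $N$,
\[
\Lambda m=3L^2(\ln N)^{28/9}\le L^4,\qquad\text{so}\qquad
\Lambda^{2^i-1}m^{2^i}\le L^{\alpha_N}/\Lambda=N/\Lambda .
\]
By~\eqref{eq:iterate} and~\eqref{eq:zero}, $1\le c\rho_N+ci/K$. This is false for large $N$.

\emph{Case 2: Theorem~\ref{thm:fixed}.} We claim that $R_j/L\to\infty$ in probability, for every sequence of admissible codes with at least $j$ rounds, in each of these situations:
\begin{enumerate}
\item[(i)] $j=0$;
\item[(ii)] $j=1$ and $\rho_N\sqrt N\to0$;
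\item[(iii)] $j$ is fixed and $L=N^{1/\alpha}$ with $\alpha>\kappa_j$.
\end{enumerate}
Situation (i) follows from~\eqref{eq:zero}. In (ii), take $m=KL$ and let $K\to\infty$ so slowly that $K\le\ln N$ and $K^4L^2=o(N)$. Then use~\eqref{eq:one} and~\eqref{eq:zero}.

In (iii), take $K=\ln N$. If $j=2i$, apply~\eqref{eq:iterate} with $m=KL$. If $j=2i+1$, apply~\eqref{eq:one} with $m=KL$ and then~\eqref{eq:iterate} with $m=2K^4L^2$. The resulting threshold for $R_0$ is, up to a fixed power of $\ln N$, equal to $L^{2^i-1+2^i}$ in the first case and $L^{2^i-1+2^{i+1}}$ in the second. In both cases this power of $L$ is $L^{\kappa_j}=N^{\kappa_j/\alpha}$, so the threshold is $o(N)$. By~\eqref{eq:zero}, $\bbP(R_j\le L\ln N)\to0$. This proves the claim.

Now suppose that $\limsup_N(-\ln\mathsf P_r^*(N))/L>E>0$. Then Lemma~\ref{lem:last} applies along some sequence of values of $N$. If one of (i)--(iii) holds with $j=r-1$, then $n_r/L\to\infty$ in probability, which contradicts Lemma~\ref{lem:last}(a). In that case $E_r^*=0$. If one of them holds with $j=r-2$, then Lemma~\ref{lem:last}(b) gives $E\le1$, and so $E_r^*\le1$. Situations (i) and (ii) give the upper bounds in Theorem~\ref{thm:fixed}(a), and (iii) gives~\eqref{eq:upper}.
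\end{IEEEproof}

Since $\kappa_{2k-2}=2^k-1$ and $E_r^*$ is nondecreasing in $r$, formula~\eqref{eq:exact} follows from~\eqref{eq:lower}, \eqref{eq:upper} and $E_1^*=0$. Both theorems are now proved.

\appendices
\section{Proof of Lemma~\ref{lem:data}}\label{app:data}
For large $N$ we have $b\ln N\le\Delta_j\le NC$ for all $j$, and $\Delta_j^2=b\Delta_{j-1}\ln N$.

The common randomness assigns to every message $k$ words of length $\lceil N\rceil$, with all symbols i.i.d.\ according to $P_X^*$. Data packet $j$ is the prefix of length $\ell_j$ of the $j$th word of $W$. Let $Z_j(w)$ be the sum of $\iota$ between the corresponding prefixes of the words of $w$ and the outputs of the first $j$ data packets. Put $Z=Z_k$ and $V_j=\Gamma-Z_j(W)$, with $V_0=\Gamma$. The transmitter knows $V_{j-1}$ from the feedback. It requests the length
\[
\ell_j^\circ=\big\lceil(V_{j-1}-\Delta_j/2)^+/C\big\rceil\quad(j<k),\qquad
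\ell_k^\circ=\big\lceil V_{k-1}^+/C\big\rceil,
\]
reduced to $\lceil N\rceil$ if it is larger. The first request is deterministic, and $\ell_1=\ell_1^\circ$. For $j\ge2$, a control packet precedes data packet $j$. It carries $\ell_j^\circ$ by a fixed block code of length $O(\ln N)$ and error probability at most $N^{-3}$. Both ends take $\ell_j$ to be the \emph{decoded} value. Thus every length is a function of the history, and there are $2k-1$ rounds.

Given $W$, the words of the other messages are independent of everything that is sent or received. Since $\sum_xP_X^*(x)e^{\iota(x,y)}=1$ for all $y$, this proves~\eqref{eq:wrong}.

Condition on $W$ and on all symbols sent and received before data packet $j$. The increment $Z_j(W)-Z_{j-1}(W)$ is then a sum of $\ell_j$ i.i.d.\ terms with mean $C$ and absolute value at most $C_2$. Suppose that $0\le V_{j-1}\le\Delta_{j-1}$ and $\ell_j=\ell_j^\circ$. Then the request was not reduced, and $\ell_j\le2\Delta_{j-1}/C$. By Hoeffding's inequality, the increment is within $\Delta_j/4$ of $C\ell_j$, except with probability
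\begin{equation}\label{eq:hoeffding}
2\exp\Big(-\frac{C\Delta_j^2}{64C_2^2\Delta_{j-1}}\Big)=2N^{-3}.
\end{equation}
For $j<k$ this implies $0\le V_j\le\Delta_j$. Indeed, either $\ell_j=0$ and $V_j=V_{j-1}\le\Delta_j/2$, or $V_{j-1}-C\ell_j\in(\Delta_j/2-C,\Delta_j/2]$.

Let $\mathcal G$ be the event that all control packets are decoded correctly and $0\le V_j\le\Delta_j$ for all $j<k$. It is determined before data packet $k$, and $\bbP(\mathcal G^c)\le3kN^{-3}\le N^{-2}$. On $\mathcal G$, the deficit $V=V_k$ has conditional mean in $(-C,0]$ and conditional variance at most $c\Delta_{k-1}$. In all cases $|V|\le ckN$. These facts and~\eqref{eq:hoeffding} give~\eqref{eq:deficit}. Finally, $C\sum_j\E\ell_j=\E Z(W)=\Gamma-\E V$. Adding the control packets gives the bound on the duration.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Let $I_j(w)$ be the value of $I_j$ computed from $\calF_j$ as if the message were $w$. Let $\mathbb Q$ be the law of the history when the same length rules are applied to i.i.d.\ outputs with distribution $Q$. The likelihood ratio of $\calF_j$ with respect to $\mathbb Q$ is $f_j=M^{-1}\sum_we^{I_j(w)}>0$. The posterior probability of the transmitted message is $p_j=e^{I_j}/(Mf_j)$. Therefore
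\begin{equation}\label{eq:bayes}
I_j-\ln M=\ln f_j+\ln p_j .
\end{equation}
We have $\E\ln f_j=\sum_{i\le j}\E D_i$ by the chain rule, and $\E I_r=C\,\E\tau-\E G$. Fano's inequality gives $-\E\ln p_r\le\ln2+\Pe\ln M$. Taking expectations in~\eqref{eq:bayes} with $j=r$, we get
\[
0\le\E G+\sum_j\E D_j\le NC-\ln M+\ln2+\Pe\ln M .
\]
Since $\Pe\le\rho_N\le1/2$, this gives $\ln M\le cN$, then $\Pe\ln M\le cL$, and then~\eqref{eq:waste}.

Because $\E[1/f_j]=1$ and $(-\ln z)^+\le1/z$, we have $\E|\ln f_j|\le\E\ln f_j+2\le cL$. Also $\ln p_j\le0$ and $\E|\ln p_r|\le cL$. So~\eqref{eq:bayes} implies~\eqref{eq:hit}. Lastly,
\[
\bbP(\hat W=W,\ I_r\le\ln M-2L)
=\frac1M\sum_w\E_{\mathbb Q}\big[e^{I_r(w)}\mathbf 1\{\hat W=w,\ I_r(w)\le\ln M-2L\}\big]\le e^{-2L},
\]
which proves~\eqref{eq:short}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:uncertainty}}\label{app:uncertainty}
In Steps 1--4 we assume that all possible values of $\bX$ have the same type and are regular. Then
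\[
a=\frac1n\sum_{l=1}^n\big(d_{X_l}+D(Q\|P_{X_l})\big)
\]
is a constant, and $a\ge C/2$. Obtain $\bY'$ from $\bY$ by choosing a coordinate uniformly at random and replacing it with an independent sample from $Q$. Put $S'=s_0(W)+\iota(\bX,\bY')$.

\emph{Step 1: Resampling nearly preserves the joint law.} The law of $(W,\bY')$ has density $1+\eta$ with respect to that of $(W,\bY)$, where
\[
\eta=\frac1n\sum_{l=1}^n\big(e^{-\iota(X_l,Y_l)}-1\big).
\]
Hence, for every complex function $F$,
\begin{equation}\label{eq:stationary}
\E F(W,\bY')-\E F(W,\bY)=\E[\eta\,F(W,\bY)] .
\end{equation}
Given $W$, the variable $\eta$ is an average of $n$ independent bounded terms. They have mean zero because all $P_x(y)$ are positive. So the right side of~\eqref{eq:stationary} is $O(n^{-1/2})$ whenever $|F|\le1$.

\emph{Step 2: The two outputs are nearly exchangeable.} Let $f=P_{\bY}/Q^n$ and
\[
\sigma=\E\ln f(\bY)-\E\ln f(\bY')=-\E[\eta\ln f(\bY)] .
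\]
We have $|\ln f|\le C_2n$ and, as in Appendix~\ref{app:budget}, $\E|\ln f(\bY)|\le D+2$. By Hoeffding's inequality, $|\eta|\le c\sqrt{(\ln n)/n}$ except with probability $2n^{-2}$. Therefore
\begin{equation}\label{eq:sigma}
\sigma\le c(D+1)\sqrt{(\ln n)/n}.
\end{equation}
The law of $(\bY,\bY')$ is $f(\by)\pi(\by,\by')$, where $\pi$ is the law that this pair would have if $\bY\sim Q^n$. The function $\pi$ is symmetric. Write $f$ and $f'$ for $f(\by)$ and $f(\by')$, and sum over all pairs $(\by,\by')$. Since the logarithmic mean is at most the arithmetic mean,
\[
\sigma=\frac12\sum\pi\,(f-f')(\ln f-\ln f')\ge\sum\pi\,\frac{(f-f')^2}{f+f'} .
\]
Let $A$ be a real function with $A(\by,\by')=-A(\by',\by)$. Then $\E A(\bY,\bY')=\frac12\sum\pi\,(f-f')A$ and $\E A(\bY,\bY')^2=\frac12\sum\pi\,(f+f')A^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tur}
\big(\E A(\bY,\bY')\big)^2\le\sigma\,\E A(\bY,\bY')^2 .
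\end{equation}

\emph{Step 3: The posterior characteristic function is small.} Fix $0<\xi\le n^{-1/4}$. Every $\by$ has positive probability, so we may define $\varphi(\by)=\E[e^{\ii\xi S}\,|\,\bY=\by]$. Put
\[
\Phi=\varphi(\bY),\qquad\Phi'=\varphi(\bY'),\qquad p(\xi)=\E|\Phi|^2,\qquad\beta=\big(\E|\Phi'-\Phi|^2\big)^{1/2}.
\]
Note that $|\varphi|\le1$ and $\E[e^{\ii\xi S}\overline\Phi]=p(\xi)$. Two applications of Step 1 give
\begin{equation}\label{eq:twice}
\E\big[e^{\ii\xi S'}\overline{\Phi'}\big]=p(\xi)+O(n^{-1/2}),\qquad\E|\Phi'|^2=p(\xi)+O(n^{-1/2}).
\end{equation}
We now compute the first expectation in another way. Since $|S'-S|\le2C_2$, we can expand $e^{\ii\xi(S'-S)}$ to first order and replace $\Phi'$ by $\Phi$ in the linear term. This gives
\begin{equation}\label{eq:expand}
\E\big[e^{\ii\xi S'}\overline{\Phi'}\big]
=\E\big[e^{\ii\xi S}\overline{\Phi'}\big]+\ii\xi\,\E\big[(S'-S)e^{\ii\xi S}\overline\Phi\big]+O(\xi\beta+\xi^2).
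\end{equation}
The first term on the right equals $\E[\Phi\overline{\Phi'}]$, because $W$ and $\bY'$ are conditionally independent given $\bY$. For the second term, observe that
\[
\E[S'-S\,|\,W,\bY]=-a-\frac{\iota(\bX,\bY)-d(\bX)}n .
\]
The last fraction has mean absolute value $O(n^{-1/2})$. So the second term in~\eqref{eq:expand} is $-\ii\xi a\,p(\xi)+O(n^{-1/2})$. Comparing with~\eqref{eq:twice} and using $\xi^2\le n^{-1/2}$, we obtain
\begin{equation}\label{eq:rotation}
\E\big[\Phi\overline{\Phi'}\big]=p(\xi)+\ii\xi a\,p(\xi)+O(\xi\beta+n^{-1/2}).
\end{equation}
Take real parts in~\eqref{eq:rotation} and use~\eqref{eq:twice}. This gives
\[
\beta^2=\E|\Phi|^2+\E|\Phi'|^2-2\,\mathrm{Re}\,\E\big[\Phi\overline{\Phi'}\big]=O(n^{-1/4}\beta+n^{-1/2}),
\]
and hence $\beta=O(n^{-1/4})$.

Next take imaginary parts. The function $A(\by,\by')=\mathrm{Im}\big(\varphi(\by)\overline{\varphi(\by')}\big)$ is antisymmetric and satisfies $|A(\by,\by')|\le|\varphi(\by')-\varphi(\by)|$. By~\eqref{eq:rotation} and~\eqref{eq:tur}, $\xi a\,p(\xi)\le\sqrt\sigma\,\beta+O(n^{-1/2})$. With~\eqref{eq:sigma}, we conclude that
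\begin{equation}\label{eq:char}
p(\xi)\le\frac{c\,\sqrt{D+1}\,(\ln n)^{1/4}}{\xi\sqrt n},\qquad0<\xi\le n^{-1/4}.
\end{equation}

\emph{Step 4: Small intervals have small posterior probability.} We use Esseen's smoothing argument~\cite{Esseen}. Let $\bar u=\max\{u,n^{1/4}\}$. The function
\[
z\mapsto\bar u\int_0^{1/\bar u}(1-\bar u\xi)\cos(\xi z)\,\mathrm d\xi=\frac{1-\cos(z/\bar u)}{(z/\bar u)^2}
\]
is nonnegative, and it is at least $1/3$ for $|z|\le\bar u$. Conditioning on $\bY$ shows that $\E\cos\big(\xi(S-g(\bY))\big)\le\sqrt{p(\xi)}$. Therefore~\eqref{eq:char} yields
\begin{equation}\label{eq:onetype}
\bbP(|S-g(\bY)|\le u)\le3\bar u\int_0^{1/\bar u}\sqrt{p(\xi)}\,\mathrm d\xi
\le c\left(\frac{\bar u^2(D+1)\sqrt{\ln n}}n\right)^{1/4}.
\end{equation}

\emph{Step 5: General inputs.} Let $T$ be the type of $\bX$. It determines whether $\bX$ is regular. Apply~\eqref{eq:onetype} conditionally on each regular type. The conditional output divergences satisfy
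\[
\sum_t\bbP(T=t)\,D(P_{\bY|T=t}\|Q^n)=D+I(T;\bY)\le D+|\mathcal X|\ln(n+1).
\]
Averaging over the regular types, using the concavity of $z\mapsto z^{1/4}$ and $\bar u^2\le u^2+\sqrt n$, gives~\eqref{eq:uncertainty}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
Let $\theta=h/n$. Let $\mathsf T$ be the kernel on $\mathcal Y^n$ that replaces each symbol, independently and with probability $\theta$, by a sample from $Q$. It is reversible with respect to $Q^n$. Obtain $\tilde\bY$ by applying $\mathsf T$ to $\bY$. Given $\tilde\bY$, and independently of $(W,\bY)$, draw
\[
\check\bY\sim P_{\bY|\tilde\bY}(\cdot\,|\,\tilde\bY)\qquad\text{and}\qquad\hat\bY\sim\mathsf T(\cdot\,|\,\tilde\bY).
\]
Then $(\check\bY,\tilde\bY)$ has the same law as $(\bY,\tilde\bY)$. In particular, $\check\bY$ has the law of $\bY$, and these two words differ in at most $2h$ places on average. The auxiliary word $\hat\bY$ arises from $\bY$ by resampling each symbol with probability $\theta'=2\theta-\theta^2\in[\theta,2\theta]$.

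Let $f$ and $\tilde f$ be the densities of $\bY$ and $\tilde\bY$ with respect to $Q^n$. By reversibility, $P_{\bY|\tilde\bY}(\by|\tilde\by)=\mathsf T(\by|\tilde\by)f(\by)/\tilde f(\tilde\by)$. Hence
\begin{equation}\label{eq:reverse}
D\big(P_{W\bY\tilde\bY\check\bY}\,\big\|\,P_{W\bY\tilde\bY\hat\bY}\big)=\E\ln f(\check\bY)-\E\ln\tilde f(\tilde\bY)=D-D(P_{\tilde\bY}\|Q^n)\le D .
\end{equation}

\emph{The divergence bounds.} Relative entropy is at most the $\chi^2$-divergence, so $D((1-\theta)P_x+\theta Q\|P_x)\le c\theta^2$. Summing over the coordinates gives the first bound in~\eqref{eq:tilde}. Next, by~\eqref{eq:reverse}, data processing and $\ln(1+z)\le z$,
\begin{align*}
D(P_{W\check\bY}\|P_{W\bY})
&=D(P_{W\check\bY}\|P_{W\hat\bY})+\E\sum_l\ln\Big(1+\theta'\big(e^{-\iota(X_l,\check Y_l)}-1\big)\Big)\\
&\le D+\theta'\,\E\sum_l\big(e^{-\iota(X_l,\check Y_l)}-1\big).
\end{align*}
The last expectation would be zero with $\bY$ in place of $\check\bY$. Its summands are bounded, so it is at most $ch$. This gives the first bound in~\eqref{eq:check}.

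\emph{The probability bounds.} Let $\mathcal E=\{\iota(\bX,\bY)\ge nC/4\}$. By Chebyshev's inequality, $\bbP(\bX\text{ is regular},\,\mathcal E^c)\le c/n\le c/h$. Fix a value of $(W,\bY)$ in $\mathcal E$ and resample each symbol with a probability $\vartheta\in\{\theta,\theta'\}$. The change in information density is a sum of independent terms of absolute value at most $2C_2$. Its variance is at most $8C_2^2h$, and its mean is
\[
-\vartheta\Big(\iota(\bX,\bY)+\sum_lD(Q\|P_{X_l})\Big)\le-\frac{Ch}4 .
\]
By Bernstein's inequality, the change exceeds $-Ch/8$ with probability at most $e^{-h/c}$. Taking $\vartheta=\theta$ gives the second bound in~\eqref{eq:tilde}. Taking $\vartheta=\theta'$ gives
\[
\bbP\big(\mathcal E,\ \iota(\bX,\hat\bY)>\iota(\bX,\bY)-Ch/8\big)\le e^{-h/c}.
\]
By~\eqref{eq:dpi} and~\eqref{eq:reverse}, the same event with $\check\bY$ in place of $\hat\bY$ has probability at most $c(D+1)/h$. This proves the second bound in~\eqref{eq:check}.\hfill$\blacksquare$

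\end{document}
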